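# How many level sets are needed for depicting a sample of smooth positive densities?

Claude

*Autonomous unpublished manuscript*

**Abstract** A sample of densities is often displayed through a few level sets whose probability contents are common to the whole sample. We determine how accurately such a display identifies the densities. Consider $s$-Hölder densities on $[0,1]^d$ ($s\ge1$, $d\ge2$), bounded away from zero and without flat parts. For $1\le p<\infty$, the optimal worst-case $L^p$ error from $J$ exactly known level sets has order $J^{-1}$ if $s<d$, $J^{-1}(\log J)^{-d}$ if $s=d$, and $J^{-s/d}$ if $s>d$. One explicit choice of contents, the arcsine quantiles when $d=2$, attains all three orders. For $s\ge2$ and uniformly nondegenerate samples lying strictly inside the class, a simple rule selects levels whose uniform error is within a constant factor of the best possible for the sample at hand. If the $N$ densities are moreover uniformly Morse, this error is at most of order $(\sqrt{\min(N,J)}/J)^s$, and some samples attain that order. Finally, we construct a random density which is determined by two level sets, but which no additive model can approximate from any number of them.

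**Keywords** Bivariate Density Representation; Critical Values; Functional Data Analysis; Optimal Level Set; Optimal Recovery.

## 1 Introduction

Bivariate densities are commonly drawn by means of the level sets that carry prescribed probabilities $\alpha_1,\dots,\alpha_J$ (see [4], [10]). A simple example shows what such a picture can miss. Take a small square that stays away from all the drawn contours, and add to the density a small ripple with zero integral supported in that square. No contour moves and no probability changes. A well placed level would reveal the ripple. For a sample, however, the contents must be common to all the densities, and a content that is well placed for one of them may be useless for another.

Delicado and Vieu [7], following their earlier work [6], proposed to call a set of levels optimal when it gives the best reconstruction of the densities. They regress the density on its level sets with an additive functional model, select the levels by cross-validation, and study consistency when an optimal finite set of levels is assumed to exist. Reconstruction has recently been advocated as a general criterion for visualisations in [5], and rules for choosing contours are compared numerically in [8]. There is also a minimax theory for the opposite problem, in which a level set is to be found from observations (see [16], [2]). We know of no earlier result giving the optimal accuracy with which $J$ level sets of prescribed contents determine a density.

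This paper answers three questions raised by the criterion of [7], for $s$-Hölder densities on a $d$-dimensional cube that are bounded away from zero and have no flat parts. The first is how good the best reconstruction can be. We find its exact worst-case order. In the plane, the $L^2$ error has order $1/J$ for every smoothness $1\le s<2$, order $1/(J\log^2J)$ for bounded second derivatives, and order $J^{-s/2}$ beyond. The second is which levels suit a given sample, and what it costs to share them. For $s\ge2$, under margin and nondegeneracy conditions, we give a rule which is optimal in uniform norm up to a constant, for each sample and each $J$. For $N\le J$ uniformly Morse densities, sharing multiplies the required number of levels by a factor of order $\sqrt N$ in the worst case. The third is whether the additive structure loses information. We show that it can leave an error which no number of levels removes.

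We treat the question as one of optimal recovery [12]. The threshold $s=d$ is that of the Morse–Sard theorem, because the densities which are hardest to draw have many plateaus at distinct heights. Our lower bound adapts the staircase constructions that go back to Whitney [17] (see [9] for a recent version with nested squares). Near-critical values were quantified by Yomdin [18], and Bates [3] proved that critical values form a null set at the borderline smoothness. The recent preprint [14] finds a stronger restriction on the gaps between critical values in that case. Here we need an exponential tail bound that also involves the volumes between contours, and we prove it directly. Its summation over scales is in the spirit of mean porosity arguments [11]. Our estimate for thin bands is related to the bounds for functions with scattered zeros [13], although in our setting the heights of the contours are not observed.

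Section 2 describes the optimal accuracy and a universal choice of levels. Section 3 adapts the levels to a sample, and Section 4 deals with additive models. Precise statements are gathered in Appendices A to C, and all proofs are in Appendix D.

## 2 The accuracy of $J$ level sets

### 2.1 Some notation

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $|E|$ be the Lebesgue measure of a set $E$. Cubes have sides parallel to the axes, and $\operatorname{osc}_E u=\sup_Eu-\inf_Eu$. For $s\ge1$ write $s=s_0+s_1$, with $s_0$ an integer and $0<s_1\le1$. Let $\|u\|_{(s)}$ be the largest of the uniform norms of the partial derivatives of $u$ of orders $0,\dots,s_0$ and of the $s_1$-Hölder constants of those of order $s_0$. We say that $u$ has *no flat part* if $|\{u=t\}|=0$ for all $t$. Fix $0<b<1<L$ and put

$$\mathcal F=\{f \text{ density on }\Omega:\ f\ge b,\ \|f\|_{(s)}\le L,\ f\text{ has no flat part}\}.$$

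For $f\in\mathcal F$, the function $\alpha_f(t)=\int_{\{f>t\}}f$ is a continuous decreasing bijection from $[\min f,\max f]$ onto $[0,1]$. Let $t_f$ be its inverse. The level set with content $\alpha$ is

$$C_\alpha(f)=\overline{\{f>t_f(\alpha)\}}.$$

Taking the closure adds only a null set. It ensures that two level sets which agree almost everywhere are equal.

A *design* is a finite set $A=\{\alpha_1<\dots<\alpha_J\}\subset(0,1)$. The picture of $f$ is $C_A(f)=(C_\alpha(f))_{\alpha\in A}$. With $\alpha_0=0$ and $\alpha_{J+1}=1$, it divides $\Omega$ into the *bands*

$$B_j=C_{\alpha_j}(f)\setminus C_{\alpha_{j-1}}(f),\qquad j=1,\dots,J+1.$$

The uncertainty left by the picture is

$$e_p(f,A)=\sup\{\|f-g\|_p:\ g\in\mathcal F,\ C_A(g)=C_A(f)\}.\tag{2.1}$$

A method that returns a member of $\mathcal F$ with the right picture has error at most $e_p(f,A)$. Conversely, every method has worst-case error at least $e_p(f,A)/2$ over the densities with that picture. The best accuracy of $J$ common levels for a sample is therefore measured by

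$$E_p(J;f_1,\dots,f_N)=\inf_{\#A\le J}\ \max_{i\le N}\ e_p(f_i,A).\tag{2.2}$$

In the regression formulation of [7], $f$ is random with a Borel law $P$ on $\mathcal F\subset C(\Omega)$, and $\phi$ is a link such as the identity or the logarithm. When all regression operators are allowed, the criterion is the residual variance

$$V(P,A)=\mathbb E\,\big\|\phi(f)-\mathbb E\big(\phi(f)\mid C_A(f)\big)\big\|_2^2.\tag{2.3}$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $c$ involve positive constants that depend only on $d,s,b,L,p$, and on $\phi$ and $\nu$ where these occur. They never depend on $J$ or $N$.

### 2.2 A universal choice of levels

Let $\Phi$ be the distribution function of the Beta$(1/d,1/d)$ law, and put

$$A_J^*=\Big\{\Phi^{-1}\Big(\frac j{J+1}\Big):\ j=1,\dots,J\Big\}.\tag{2.4}$$

For bivariate densities these contents are $\alpha_j=\sin^2\big(\pi j/(2J+2)\big)$. In particular $A_1^*=\{0.5\}$ and $A_2^*=\{0.25,0.75\}$, which agree with the quick rule of [6]. For larger $J$ the contents concentrate near both ends: $A_5^*$ is approximately $\{0.067,0.25,0.5,0.75,0.933\}$.

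Theorem 1 (Appendix A) states that, for $p<\infty$, this design reconstructs every member of $\mathcal F$ with error at most of order

$$\varepsilon_J=\begin{cases}J^{-1},&1\le s<d,\\ J^{-1}(\log J)^{-d},&s=d,\\ J^{-s/d},&s>d.\end{cases}\tag{2.5}$$

It also states that this order cannot be improved in the worst case, even with levels chosen after seeing the density. Corollary 2 gives the corresponding result for the criterion (2.3).

## 3 Choosing the levels for a given sample

Many samples are easier to draw than the worst case. In this section $s\ge2$, errors are measured in the uniform norm, and the densities satisfy the margin and nondegeneracy conditions (B.4) and (B.5) of Appendix B.

### 3.1 The methodology

Define the radii

$$\rho_j=\sup_{x\in B_j}\operatorname{dist}(x,\Omega\setminus B_j),\qquad \rho(f,A)=\max_j\rho_j.$$

Theorem 3 shows that $e_\infty(f,A)\asymp\rho(f,A)^s$. The error can thus be read from the picture, through the largest ball that contains no contour.

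This suggests asking the contours of every density to cross every cell of a grid. A contour of $f$ crosses the cube $Q$ when its content belongs to the open interval

$$I(f,Q)=\big(\alpha_f(\max\nolimits_Qf),\ \alpha_f(\min\nolimits_Qf)\big).\tag{3.1}$$

Divide $\Omega$ into $m^d$ equal closed cubes $Q$. We look for a smallest design meeting all the $Nm^d$ intervals $I(f_i,Q)$.

### 3.2 Data-driven choice of the levels and of their number

The classical greedy algorithm for piercing intervals solves this problem. Let $\beta$ be the smallest right endpoint of the remaining intervals. Those whose left endpoint is below $\beta$ have a common point. Select such a point, remove these intervals, and repeat. The intervals that supply the successive values of $\beta$ are disjoint, so the resulting design $\hat A_m$ has the smallest possible cardinality. We denote this cardinality by $\hat J_m$.

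If an accuracy of order $m^{-s}$ is prescribed, one draws the $\hat J_m$ levels of $\hat A_m$. If instead the number $J$ is prescribed, one uses $\hat A_{\hat m}$, where

$$\hat m=\max\{m:\hat J_m\le J\}.\tag{3.2}$$

By Theorem 3, no design with at most $J$ points improves the error by more than a constant factor.

### 3.3 The influence of the sample size

Theorem 4 evaluates this error for uniformly Morse densities. To reach a small accuracy $\epsilon$, one density needs a number of levels of order $\epsilon^{-1/s}$. For $N$ densities the order is, in the worst case,

$$\min\big(\sqrt N\,\epsilon^{-1/s},\ \epsilon^{-2/s}\big).$$

The reason is that levels must accumulate near the contents of local extrema, and these contents change from one density to the next.

## 4 What about additive reconstructions?

The predictors fitted in [7] have the form

$$\sum_{j=1}^JR_j\big(C_{\alpha_j}(f)\big).\tag{4.1}$$

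The height of a density on a band is, however, approximately the probability of the band divided by its volume. This quantity involves two level sets jointly.

Theorem 5 (Appendix C) shows that this interaction cannot be dispensed with in general. It gives a random smooth density which is determined by two level sets, and for which the error of (4.1) stays above a positive constant. This holds for the identity and logarithmic links, whatever the contents, their number and the integrable components $R_j$. It does not contradict the consistency statements of [7], which concern the best additive fit.

## 5 Conclusions

For smooth positive densities on a cube, the worst-case value of $J$ level sets is given by (2.5), and fixed Beta quantiles attain it. For nondegenerate samples, interval piercing gives levels that are optimal up to a constant for the sample itself.

These results concern orders of magnitude, and the constants have not been optimised for small $J$. They apply to estimated densities that satisfy the assumptions, but they do not account for the estimation error. Vanishing densities and noisy contours are not covered.

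## A Theory for the design of Section 2

### Main result

**Theorem 1** *Let $d\ge2$, $s\ge1$ and $1\le p\le\infty$, with $p<\infty$ if $s=d$. For every $J\ge2$:*

*(i) every $f\in\mathcal F$ satisfies $e_p(f,A_J^*)\lesssim\varepsilon_J$;*

*(ii) some $f\in\mathcal F$, depending on $J$, satisfies $e_1(f,A)\gtrsim\varepsilon_J$ for all designs with $\#A\le J$.*

*Consequently, for every $N\ge1$,*

$$\sup_{f_1,\dots,f_N\in\mathcal F}E_p(J;f_1,\dots,f_N)\asymp\varepsilon_J.$$

**Corollary 2** *Let $d\ge2$, $s\ge1$, and let $\phi:[b,L]\to\mathbb R$ be bi-Lipschitz. For every $J\ge2$,*

$$\sup_P\ \inf_{\#A\le J}V(P,A)\ \asymp\ \sup_PV(P,A_J^*)\ \asymp\ \varepsilon_J^2.$$

### Comments on the assumptions

The absence of flat parts guarantees that a level set exists for every content. The bound $f\ge b$ is natural with a logarithmic link, and holds for the truncated normal mixtures of [7].

The restriction $p<\infty$ at $s=d$ cannot simply be dropped. When $s=d=2$ and $N\ge J$, inequality (D.6) and Theorem 4 show that the worst-case uniform error has order $1/J$.

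## B Theory for the procedure of Section 3

### Optimality for each sample, and dependence on $N$

**Theorem 3** *Let $d\ge2$, $s\ge2$, and let $f_1,\dots,f_N\in\mathcal F$ satisfy (B.4) and (B.5). Then $e_\infty(f_i,A)\asymp\rho(f_i,A)^s$ for every design $A$. For every $m\ge1$,*

$$\max_ie_\infty(f_i,\hat A_m)\lesssim m^{-s},\qquad\text{while}\qquad \max_ie_\infty(f_i,A)\gtrsim m^{-s}\ \text{ if }\#A<\hat J_m.\tag{B.1}$$

*For every $J\ge1$ one has $1\le\hat m\lesssim J$ and*

$$\max_ie_\infty(f_i,\hat A_{\hat m})\asymp E_\infty(J;f_1,\dots,f_N)\asymp\hat m^{-s}.\tag{B.2}$$

**Theorem 4** *Let $d\ge2$, $s\ge2$, and let $f_1,\dots,f_N\in\mathcal F$ satisfy (B.4) and (B.6). Then the conclusions of Theorem 3 hold, and for every $J\ge1$,*

$$J^{-s}\lesssim E_\infty(J;f_1,\dots,f_N)\lesssim\Big(\frac{\sqrt{\min(N,J)}}{J}\Big)^s.\tag{B.3}$$

*If $\nu$ is small enough in terms of $d,s,b,L$, then for all $N$ and $J$ some sample satisfying (B.4) and (B.6) attains the upper bound up to a constant.*

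### Commented assumptions for Theorems 3 and 4

The constant $\nu>0$ is common to all the densities $f$ of the sample.

- *Margin condition.* There is room to perturb $f$ inside $\mathcal F$:
$$f\ge b+\nu,\qquad\|f\|_{(s)}\le L-\nu.\tag{B.4}$$
- *Nondegeneracy condition.* For every cube $Q\subset\Omega$ of side $r$,
$$\operatorname{osc}_Qf\ge\nu r^s.\tag{B.5}$$
- *Uniform Morse condition.* The set $S_f=\{\nabla f=0\}$ satisfies
$$\#S_f\le1/\nu,\qquad|\nabla f(x)|\ge\nu\operatorname{dist}(x,S_f)\quad\text{on }\Omega,\tag{B.6}$$
with the convention $\operatorname{dist}(x,\emptyset)=1$.

A $C^2$ function on $\Omega$ whose critical points have nonsingular Hessians satisfies (B.6) for some $\nu$. The proof of Theorem 4 shows that (B.6) implies (B.5) with another constant.

## C Theory for the additive models of Section 4

**Theorem 5** *Let $d\ge2$ and $s\ge1$. There is a law $P$ on $\mathcal F$ with the following properties.*

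*(i) Almost surely, $f$ is a function of $C_{1/3}(f)$ and $C_{2/3}(f)$.*

*(ii) If $y\mapsto\phi(1/y)$ is strictly convex on $(0,\infty)$, there is $c>0$ such that*

$$\mathbb E\,\Big\|\phi(f)-\sum_{j=1}^JR_j\big(C_{\alpha_j}(f)\big)\Big\|_2\ge c$$

*for all $J$, all contents $\alpha_j$, and all maps $R_j$ such that $R_j(C_{\alpha_j}(f))$ is an integrable random element of $L^2(\Omega)$.*

The condition on $\phi$ holds for the identity and for the logarithm.

## D Proofs

### Preliminary results

We use three elementary facts. First, let $s>1$ and $\|u\|_{(s)}\le2L$. Taylor's formula and the equivalence of norms on polynomials of bounded degree give, on any cube $Q\subset\Omega$ of side $r$,

$$\max_Q|D^iu|\lesssim r^{-i}\operatorname{osc}_Qu+r^{s-i},\qquad1\le i<s.\tag{D.1}$$

Taking $r=(\|u\|_\infty/2L)^{1/s}$ yields

$$\operatorname{Lip}(u)\lesssim\|u\|_\infty^{1-1/s}.\tag{D.2}$$

Second, if $u$ or $v$ has no flat part, then $u+\tau v$ has none for all but countably many $\tau$. Indeed, the sets $\{(x,y):(u+\tau v)(x)=(u+\tau v)(y)\}$ have null pairwise intersections, so only countably many have positive measure.

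Third, fix a smooth $\psi\ne0$ with compact support in $(0,1)^d$, such that $\int\psi=0$ and $|\psi|\le1/4$. Its translated and dilated copy $\psi_Q$ on a cube of side $r\le1$ satisfies $\|\psi_Q\|_{(s)}\lesssim r^{-s}$.

**Lemma 6** *For $f\in\mathcal F$ and $0\le\alpha<\alpha'\le1$, one has $t_f(\alpha)-t_f(\alpha')\lesssim\Phi(\alpha')-\Phi(\alpha)$.*

*Proof.* By the relative isoperimetric inequality, a set $E\subset\Omega$ has perimeter at least $c\min(|E|,1-|E|)^{1-1/d}$ inside $\Omega$ (see [1, Chapter 3] for this and for the coarea formula). Since $f\le L$, the perimeter of $\{f>t\}$ is at least

$$c\big[\alpha_f(t)(1-\alpha_f(t))\big]^{1-1/d}\asymp1/\Phi'(\alpha_f(t)).$$

Put $B=\{t_f(\alpha')<f<t_f(\alpha)\}$. The coarea formula and the bound $|\nabla f|\lesssim f$ give

$$t_f(\alpha)-t_f(\alpha')\lesssim\int_B\Phi'(\alpha_f(f))\,|\nabla f|\lesssim\int_B\Phi'(\alpha_f(f))\,f=\Phi(\alpha')-\Phi(\alpha).$$

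The last equality holds because $\alpha_f(f(X))$ is uniform on $[0,1]$ when $X$ has density $f$. ∎

**Lemma 7** *Let $f,g\in\mathcal F$ satisfy $C_A(f)=C_A(g)$, and put $h=f-g$. Then $|h|\le4\rho_j\operatorname{Lip}(h)$ on $B_j$. In particular, for $s>1$,*

$$e_\infty(f,A)\lesssim\rho(f,A)^s.\tag{D.3}$$

*Proof.* Boundaries are taken relative to $\Omega$. On $\partial C_{\alpha_j}$ both $f$ and $g$ are constant, so $h$ equals a constant $h_j$ there. Every point of $B_j$ is within $\rho_j$ of $\partial C_{\alpha_{j-1}}\cup\partial C_{\alpha_j}$. Hence every value of $h$ on $B_j$ is within $\rho_j\operatorname{Lip}(h)$ of $h_{j-1}$ or $h_j$. For the two extreme bands only one of these constants occurs.

For any other band, a segment from $C_{\alpha_{j-1}}$ to the complement of $C_{\alpha_j}$ contains a subsegment that joins the two boundaries through $B_j$. So $h$ takes the value $(h_{j-1}+h_j)/2$ on $\overline{B_j}$, and therefore $|h_j-h_{j-1}|\le2\rho_j\operatorname{Lip}(h)$.

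In all cases $\operatorname{osc}_{B_j}h\le4\rho_j\operatorname{Lip}(h)$. Both densities give mass $\alpha_j-\alpha_{j-1}$ to $B_j$, so $\int_{B_j}h=0$. This proves the first assertion, and (D.3) follows from (D.2). ∎

We also record that $B_j$ contains a cube of side $\rho_j/(2\sqrt d)$. It suffices to take such a cube in $\Omega$ containing a point whose distance to $\Omega\setminus B_j$ exceeds $\rho_j/2$.

The next lemma is the main tool for $s=d$. It shows that few bands can at once contain a nearly flat point, have small volume and span a large range of heights.

**Lemma 8** *Let $n\ge1$ be an integer, $\Lambda\ge1$, $0<\Delta\le2^{-nd}$, $1\le\lambda\le n^d$ and $\kappa=n^d/\lambda$. Let $f\in C^1(\Omega)$ and $z_1,\dots,z_K\in\Omega$. Let $T_1,\dots,T_K$ be disjoint open intervals of length $\Delta$ with $f(z_i)\in\overline{T_i}$. Assume that, for all $i$ and all $x\in\Omega$,*

$$|\nabla f(x)|\le\Lambda\,(2^{-n}+|x-z_i|)^{d-1},\qquad|f^{-1}(T_i)|\le\kappa\Delta.\tag{D.4}$$

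*Then $K\Delta\lesssim n^{-d}\exp(-c\lambda^{1/(2d)})$, with constants depending only on $d$ and $\Lambda$.*

*Proof.* Let $\mu$ give mass $\Delta$ to each $z_i$. Let $\mathcal D_k$ be the nested partitions of $\Omega$ into half-open dyadic cubes of side $2^{-k}$, with the upper faces of $\Omega$ included. Put

$$\Theta_k=\max_{Q\in\mathcal D_k}\mu(Q)/|Q|,\qquad0\le k\le n.$$

This sequence is nondecreasing and $\Theta_0=K\Delta$. If $Q\in\mathcal D_k$ contains some $z_i$, then (D.4) gives $\operatorname{osc}_Qf\le M_0|Q|$, where $M_0=M_0(d,\Lambda)$. The disjoint intervals $T_i$ with $z_i\in Q$ then lie in an interval of length $M_0|Q|+2\Delta$. Hence $\Theta_k\le M:=M_0+2$.

We claim that the sequence must keep doubling. Precisely, if $k+2m\le n$, $\theta=\Theta_k$ and $\Theta_{k+2m}\le2\theta$, then

$$m\lesssim\min(\kappa,1/\theta)^{1/d}+\log(2M/\theta).\tag{D.5}$$

To prove this we may assume that $m\ge1$, $2^{-md}\le\theta/(16M)$ and $(1+\sqrt d)2^{-m}\le1/(2m)$. Otherwise $m\lesssim\log(2M/\theta)$.

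*Step 1: localisation.* Choose $Q_0\in\mathcal D_k$ with $\mu(Q_0)=\theta|Q_0|$, and define

$$T=\bigcup_{z_i\in Q_0}T_i,\qquad G=Q_0\cap f^{-1}(T),\qquad F(x)=|T\cap(-\infty,f(x)]|,$$

$$\delta(x)=2^{-n}+\min_i|x-z_i|.$$

Then $|G|\le\min(\kappa\theta,1)|Q_0|$, the function $\delta$ is 1-Lipschitz, and $|F(x)-F(y)|\le|f(x)-f(y)|$. For $x,y\in Q_0$, a change of variable along the segment also gives

$$|F(y)-F(x)|\le\Lambda\int_{[x,y]}\delta^{d-1}\mathbf 1_G,$$

where the integral is with respect to length.

For $k\le l\le k+m$, call a cube $Q\in\mathcal D_l$ inside $Q_0$ *heavy* if $\mu(Q)\ge\theta|Q|/2$. The heavy cubes of generation $l$ carry at least half of $\mu(Q_0)$, and each satisfies $\mu(Q)\le2\theta|Q|$. Their total volume is therefore at least $|Q_0|/4$.

*Step 2: $F$ varies on each heavy cube.* Let $Q$ be heavy, with side $r=2^{-l}$. Order its $q=\mu(Q)/\Delta$ points $z_i$ according to the positions of the $T_i$. Let $U$ be the union of the cubes of $\mathcal D_{k+2m}$ containing the first $\lceil q/4\rceil$ points, and define $U'$ in the same way from the last $\lceil q/4\rceil$. Since $\Theta_{k+2m}\le2\theta$,

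$$|U|,\ |U'|\ge\mu(Q)/(8\theta)\ge|Q|/16.$$

These small cubes have side $\eta\le2^{-m}r$, so $\Delta\le\eta^d\le\theta r^d/(16M)$. At least $q/2-2$ intervals lie between the two groups. Thus, for $x\in U$ and $y\in U'$,

$$F(y)-F(x)\ge\frac{\mu(Q)}2-2\Delta-2M_0\eta^d\ge\frac{\theta r^d}8,\qquad\delta(x)\le(1+\sqrt d)\eta\le\frac r{2m}.$$

*Step 3: an inequality on segments.* Fix $\gamma\ge1/m$, put $\tau=\gamma r$, and define

$$w_l=(\delta/\tau)^{d-1}\mathbf 1_{\{\delta\le\tau\}},\qquad u=\gamma^{d-1}\theta^{-1}\mathbf 1_G+\gamma^{-1}.$$

Take $x\in U$ and $y\in U'$, so that $\delta(x)\le\tau/2$. If $\delta\le\tau$ on all of $[x,y]$, Steps 1 and 2 give

$$\theta r^d/8\le\Lambda\tau^{d-1}\int_{[x,y]}w_l\mathbf 1_G.$$

Otherwise the segment contains a piece of length $\tau/2$ on which $\tau/2\le\delta\le\tau$, and then $\int_{[x,y]}w_l\ge2^{-d}\tau$. In both cases $\int_{[x,y]}w_lu\gtrsim r$, with a constant independent of $\gamma$.

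For any Borel function $\varphi\ge0$,

$$\int_Q\int_Q\Big(\int_{[x,y]}\varphi\Big)dx\,dy\le2^d\sqrt d\;r\,|Q|\int_Q\varphi.$$

To see this, parametrise the segment by $(1-t)x+ty$, and integrate first in $y$ when $t\ge1/2$ and first in $x$ when $t<1/2$. Integrating the previous lower bound over $U\times U'$ therefore gives $\int_Qw_lu\gtrsim|Q|$.

*Step 4: summation over scales.* Since $d\ge2$, a geometric series gives $\sum_lw_l\le2$ pointwise. Sum the conclusion of Step 3 over the heavy cubes of generations $k,\dots,k+m$. For some $c_1\in(0,1]$ independent of $\gamma$,

$$c_1m\le\frac1{|Q_0|}\int_{Q_0}u\le\gamma^{d-1}\min(\kappa,1/\theta)+\gamma^{-1}.$$

The choice $\gamma=2/(c_1m)$ gives $m^d\lesssim\min(\kappa,1/\theta)$, which proves (D.5).

*Step 5: conclusion.* Put $\theta_i=2^i\Theta_0$. The indices $k$ with $\theta_i\le\Theta_k<2\theta_i$ are consecutive, and (D.5) bounds their number. Hence

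$$n\lesssim\sum_{i\ge0:\ \theta_i\le M}\Big(\min(\kappa,1/\theta_i)^{1/d}+\log(2M/\theta_i)\Big).$$

The sum is $\lesssim\Theta_0^{-1/d}$, so $\Theta_0\lesssim n^{-d}$. This proves the lemma when $\lambda$ is bounded by a constant. Splitting the sum at $\theta_i=1/\kappa$ also gives

$$n\lesssim\kappa^{1/d}\Big(1+\log_+\frac1{\kappa\Theta_0}\Big)+\log^2\frac{2M}{\Theta_0}.$$

One of these two terms is $\gtrsim n$. If it is the first and $\lambda$ is large, then $\Theta_0\lesssim\lambda n^{-d}\exp(-c\lambda^{1/d})$. If it is the second, then $\Theta_0\lesssim e^{-c\sqrt n}\lesssim n^{-d}e^{-c\sqrt n/2}$, and $\sqrt n\ge\lambda^{1/(2d)}$. Each bound implies the assertion. ∎

### Proof of Theorem 1 (i)

Let $f,g\in\mathcal F$ have the same picture for $A_J^*$. Put $h=f-g$ and $\Delta_j(f)=t_f(\alpha_{j-1})-t_f(\alpha_j)$. By Lemma 6, and since $\Phi'\gtrsim1$ and $f\ge b$, there is $v\asymp1/J$ such that

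$$\Delta_j(f),\ \Delta_j(g),\ |B_j|\le v\qquad\text{for all }j.$$

The two densities have the same average on $B_j$. Therefore, for every $s\ge1$,

$$|h|\le\Delta_j(f)+\Delta_j(g)\lesssim1/J\quad\text{on }B_j.\tag{D.6}$$

This settles the case $s<d$. Since $\rho_j^d\lesssim|B_j|\le v$, inequality (D.3) settles the case $s>d$.

Now let $s=d$ and $p<\infty$. We may assume that $J$ is large. Call $B_j$ *thin* if $\rho_j\le\rho_*:=J^{-1/d}(\log J)^{-d}$, and *thick* otherwise. By (D.2) and (D.6), $\operatorname{Lip}(h)\lesssim J^{-1+1/d}$. Lemma 7 then gives $|h|\lesssim\varepsilon_J$ on every thin band.

A thick band contains a cube of side $\rho_*/(2\sqrt d)$, on which $f$ oscillates by at most $v$. At its centre $z_j$, (D.1) gives

$$|D^if(z_j)|\lesssim\rho_*^{1-d}/J\lesssim J^{-1/(2d)},\qquad1\le i\le d-1.$$

Put $n=\lfloor(\log_2J)/(2d^2)\rfloor$. Taylor's formula yields

$$|\nabla f(x)|\lesssim J^{-1/(2d)}+|x-z_j|^{d-1}\lesssim(2^{-n}+|x-z_j|)^{d-1}.$$

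Moreover $v\le2^{-nd}$ for large $J$.

For $\lambda\ge1$, let $K(\lambda)$ count the thick bands with $\Delta_j(f)\ge\Delta:=\lambda vn^{-d}$. It vanishes for $\lambda>n^d$. For $\lambda\le n^d$, choose for each counted band an open interval

$$T_j\subset\big(t_f(\alpha_j),t_f(\alpha_{j-1})\big)$$

of length $\Delta$ whose closure contains $f(z_j)$. These intervals are disjoint, and $|f^{-1}(T_j)|\le|B_j|\le v=\Delta n^d/\lambda$. Lemma 8 gives $vK(\lambda)\lesssim\exp(-c\lambda^{1/(2d)})$. Hence

$$\sum_{B_j\text{ thick}}|B_j|\,\Delta_j(f)^p\le(vn^{-d})^p\Big(1+p\int_1^\infty\lambda^{p-1}vK(\lambda)\,d\lambda\Big)\lesssim\varepsilon_J^p.$$

The same bound holds for $g$, which has the same bands. With (D.6) and the estimate on thin bands, this gives $\|h\|_p\lesssim\varepsilon_J$. ∎

### Proof of Theorem 1 (ii)

*A staircase.* Let $n$ be the least integer such that $K:=2^{dn}\ge2J$. Put

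$$H=\Big(2\sum_{k=1}^n2^{k(1-d/s)}\Big)^{-s},\qquad\gamma_k=H^{1/s}2^{k(1-d/s)},\qquad\eta=H/K.$$

Then $\sum_k\gamma_k=1/2$ and $H\lesssim1$. Evaluating the sum in the three cases $s<d$, $s=d$ and $s>d$ gives $\eta\asymp\varepsilon_J$.

Take $\Omega$ as generation 0. To form generation $k$, split each cube of generation $k-1$ into $2^d$ equal cubes $Q^+$, and shrink each about its centre by the factor $1-\gamma_k$ to obtain a cube $Q$. Label the children of each cube by $\iota(Q)=0,\dots,2^d-1$. The cubes of generation $k$ have side between $2^{-k-1}$ and $2^{-k}$.

Put $r_k=\gamma_k2^{-k}$, so that $r_k^s=H2^{-dk}$. For $Q$ of generation $k$, choose a smooth $\chi_Q$ with values in $[0,1]$, equal to 1 on $Q$, supported in the interior of $Q^+$, and with derivatives of order $i$ of size $O(r_k^{-i})$. Define

$$W=\sum_{k=1}^n\ \sum_{Q\text{ of generation }k}r_k^s\,\iota(Q)\,\chi_Q.$$

Each term has $\|\cdot\|_{(s)}\lesssim1$. The gradients of the terms are nonzero on pairwise disjoint sets, and $0\le W\le H$. Hence $\|W\|_{(s)}\lesssim1$. By expansion in base $2^d$, the cubes of generation $n$ can be numbered $Q_0,\dots,Q_{K-1}$ so that $W=i\eta$ on $Q_i$.

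*Hidden ripples.* For $\omega\in\{-1,1\}^K$, put

$$f_\omega=1+a\Big(W-\int_\Omega W+\eta\sum_i\omega_i\psi_{Q_i}+\tau\big(x_1-\tfrac12\big)\Big).$$

Here $\tau\in(0,\eta/4)$ is chosen so that no $f_\omega$ has a flat part. Since $\eta=r_n^s$ and $r_n$ is at most the side of $Q_i$, the sum of the ripples has bounded norm. A small constant $a>0$ therefore gives $f_\omega\in\mathcal F$.

Let $T_i$ be the open interval of length $a\eta$ centred at $1+a(i\eta-\int W)$. These intervals are disjoint, and $f_\omega(Q_i)\subset T_i$ for all $\omega$. If $t\notin T_i$, the set $\{f_\omega>t\}$ contains all of $Q_i$ or none of it. As $\int\psi_{Q_i}=0$, neither this set nor its content depends on $\omega_i$.

In particular, the contents at the endpoints of the $T_i$ do not depend on $\omega$ at all. They delimit disjoint open intervals $I_i\subset(0,1)$. If $\alpha\notin I_i$, then $t_{f_\omega}(\alpha)\notin T_i$ for every $\omega$, so $C_\alpha(f_\omega)$ does not depend on $\omega_i$.

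A design with at most $J$ points misses at least $K/2$ of the $I_i$. Reversing the corresponding signs leaves the picture unchanged. Since $|Q_i|\asymp1/K$, it changes $f_\omega$ by at least $c\eta$ in $L^1$. Any $f_\omega$ thus satisfies (ii). The final assertion of the theorem follows from (i), (ii) and $e_p\ge e_1$. ∎

### Proof of Corollary 2

Let $\tilde f$ be a copy of $f$, conditionally independent of it given $C_A(f)$. Then $C_A(\tilde f)=C_A(f)$ almost surely, and

$$V(P,A)=\tfrac12\,\mathbb E\|\phi(f)-\phi(\tilde f)\|_2^2\asymp\mathbb E\|f-\tilde f\|_2^2.$$

Theorem 1 (i) gives the upper bound. For the lower bound, let $P$ be the law of $f_\omega$ with independent symmetric signs. For every design with at most $J$ points, at least $K/2$ signs are independent of the picture. Each of them contributes $2a^2\eta^2\|\psi_{Q_i}\|_2^2\asymp\eta^2/K$ to the last expectation. ∎

### Proof of Theorem 3

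We first show that, for $f$ satisfying (B.4) and (B.5) and a cube $Q\subset\Omega$ of side $r$,

$$A\cap I(f,Q)=\emptyset\quad\Longrightarrow\quad e_\infty(f,A)\gtrsim r^s.\tag{D.7}$$

By (D.1) and (B.5), $\max_Q|\nabla f|\lesssim r^{-1}\operatorname{osc}_Qf$. Choose a point of $Q$ at which $f$ equals the midpoint of $T=(\min_Qf,\max_Qf)$. It lies in a cube $Q'\subset Q$ of side $cr$ that $f$ maps into the middle half of $T$.

Put $g=f+\tau r^s\psi_{Q'}$, with $\tau\asymp1$ small and such that $g$ has no flat part. By (B.4), $g\in\mathcal F$, and by (B.5), $g(Q')\subset T$. No threshold $t_f(\alpha)$ with $\alpha\in A$ lies in $T$. At each of these thresholds, $f$ and $g$ therefore have the same level set, with the same content. This proves (D.7).

A cube contained in a band satisfies the hypothesis of (D.7). Together with (D.3), this gives $e_\infty(f,A)\asymp\rho(f,A)^s$.

If $A$ meets $I(f,Q)$ for every cell $Q$ of the grid, no cell lies in a band, so $\rho(f,A)\le\sqrt d/m$. If $\#A<\hat J_m$, then $A$ misses some $I(f_i,Q)$, and (D.7) applies with $r=1/m$. This proves (B.1).

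Clearly $\hat J_1=1$. Any $J$ thresholds leave free an open interval of values of $f_1$ of length at least $\nu/(J+1)$. Since $f_1$ is Lipschitz, the preimage of this interval contains a grid cell as soon as $m/J$ exceeds a constant. Hence $1\le\hat m\lesssim J$. Finally, (B.2) follows from the first part of (B.1) at $m=\hat m$ and the second part at $m=\hat m+1$. ∎

### Proof of Theorem 4

*Oscillation on a cube.* Let $f$ satisfy (B.6), let $Q$ have side $r$, and put $D=\max_{x\in Q}\operatorname{dist}(x,S_f)$. If $S_f$ is not empty, at most $1/\nu$ balls of radius $D$ cover $Q$. So $D\gtrsim r$ in all cases.

At some point of $Q$, a partial derivative of $f$ has modulus at least $\nu D/\sqrt d$. Since $\nabla f$ is Lipschitz, this derivative keeps its sign and half this size along a segment of $Q$ of length $\min(r/2,cD)$ in the corresponding direction. Hence

$$\operatorname{osc}_Qf\gtrsim rD\gtrsim r^2.\tag{D.8}$$

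Thus Theorem 3 applies, and it gives the lower bound in (B.3).

*Upper bound.* We show that

$$\hat J_m\lesssim m\min(\sqrt N,m).\tag{D.9}$$

This implies $\hat m\gtrsim\max(J/\sqrt N,\sqrt J)$, and (B.2) then gives the upper bound in (B.3).

Put $r=1/m$. By Lemma 6 and (D.8), the interval $\Phi(I(f_i,Q))$ has length $\gtrsim rD\gtrsim r^2$. A design (2.4) with $O(m^2)$ points therefore meets all the intervals. It remains to treat the case $R:=N^{-1/2}\ge r$.

The intervals for which $D\ge R$ are all met by a design (2.4) with $O(1/(rR))=O(m\sqrt N)$ points. If $D<R$, then $Q$ lies within $O(D)$ of a critical point $z$ of $f_i$, so $|f_i-f_i(z)|\lesssim D^2$ on $Q$. For each $i$ and each $z\in S_{f_i}$, consider the thresholds

$$f_i(z)\pm(\sigma rl)^2,\qquad l=0,1,\dots,O\big(R/(\sigma r)\big),$$

and add to the design those of their contents under $f_i$ that lie in $(0,1)$. Within $O(D^2)$ of $f_i(z)$, consecutive thresholds are $O(\sigma rD)$ apart. For a small constant $\sigma$, (D.8) shows that one of them lies strictly between $\min_Qf_i$ and $\max_Qf_i$. We have added $O(NR/r)=O(m\sqrt N)$ points, which proves (D.9).

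*Sharpness.* Write $y=x-(\frac12,\dots,\frac12)$. For $\theta\in[3,4]$, put

$$q_\theta=|y|^2-\theta y_1^3,\qquad f_\theta=1+a\Big(q_\theta-\int_\Omega q_\theta\Big).$$

The critical points are $y=0$ and $y=(2/(3\theta),0,\dots,0)$. Since $\partial_1q_\theta=y_1(2-3\theta y_1)$, the norm $|\nabla q_\theta|$ is at least the distance to these two points. For small $a$, and then small $\nu$, all the $f_\theta$ belong to $\mathcal F$ and satisfy (B.4) and (B.6).

The content $\beta(\theta)=\int_{\{q_\theta>0\}}f_\theta$ is continuous in $\theta$. Since $|\{q_4<0\}|>|\{q_3<0\}|$, we may take $a$ small enough that $\beta(3)\ne\beta(4)$.

Where $\theta y_1\le0.9$ we have $q_\theta\ge|y|^2/10$, and elsewhere $\partial_1q_\theta\le-0.15$. It follows that

$$|\{0\le q_\theta\le t\}|\lesssim t^{d/2}+t\lesssim t,\qquad0<t\le1.$$

The levels $q_\theta\in[0,R^2]$ thus have contents within $O(R^2)$ of $\beta(\theta)$.

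Put $N'=\min(N,J)$ and $R=c/\sqrt{N'}$ with $c$ small. We can choose $N'$ values of $\theta$ for which these windows of contents are disjoint. Take the corresponding densities as the sample, with repetitions if $N>N'$.

Given a design with at most $J$ points, some window contains at most $J/N'$ of them. For the corresponding $\theta$, an open interval $U\subset[0,R^2]$ of length at least $R^2N'/(2J)$ contains no drawn level of $q_\theta$. Its midpoint is the value of $q_\theta$ at a point of the $y_2$-axis with $|y|\le R$. As $|\nabla q_\theta|\lesssim R$ on $\{|y|\le2R\}$, a cube around this point, of side $\asymp RN'/J\asymp\sqrt{N'}/J$, is mapped into $U$. Now (D.7) completes the proof. ∎

### Proof of Theorem 5

Let $\zeta$ be smooth, compactly supported in $(0,1)$ and equal to 1 on $[1/3,2/3]$. Let $k$ be smooth on $[0,1]$ and zero on $[0,1/2]$, with $\int_0^1k=1$. Let $\theta$ be uniform on $[0,2\pi]$, and let $\omega$ be independent of $\theta$ and uniform on $\{0,1\}$. For $0\le\alpha\le1$, put

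$$v_0(\alpha)=\alpha-a\alpha(1-\alpha),\qquad\xi(\alpha)=\epsilon\,\zeta(\alpha)\cos(\theta+\omega\alpha),\qquad v=v_0+\xi.$$

Take $a>0$ small, and then $\epsilon>0$ small enough that $v''>0$. The equation

$$x_1=v_0(u)+\xi(u)k(x_2)$$

defines a smooth function $u:\Omega\to[0,1]$ which increases strictly with $x_1$. Set $f(x)=1/v'(u(x))$.

The set $\{u\le\alpha\}$ has volume $v(\alpha)$, so $\int_{\{u\le\alpha\}}f=\alpha$. Thus $f$ is a density. It decreases strictly with $u$, hence has no flat part. As $a$ and $\epsilon$ tend to zero, $\|f-1\|_{(s)}$ tends to zero uniformly in $(\theta,\omega)$. So $f\in\mathcal F$, and

$$C_\alpha(f)=\{x:\ x_1\le v_0(\alpha)+\xi(\alpha)k(x_2)\}.\tag{D.10}$$

Let $P$ be the law of $f$.

(i) The volumes of $C_{1/3}(f)$ and $C_{2/3}(f)$ reveal $\cos(\theta+\omega/3)$ and $\cos(\theta+2\omega/3)$. These are equal if $\omega=0$ and almost surely different if $\omega=1$, so they determine $\omega$. In the first case they give $\cos\theta$, and in the second both $\cos\theta$ and $\sin\theta$. In each case they determine $\xi$, and hence $f$.

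(ii) For each $\alpha$, the law of $\xi(\alpha)$ is the same given $\omega=0$ as given $\omega=1$. By (D.10), the same is true of $C_\alpha(f)$. Every additive predictor $G$ of the form (4.1) therefore satisfies

$$\mathbb E(G\mid\omega=0)=\mathbb E(G\mid\omega=1).$$

On the set $\{x_2\le1/2,\ v_0(1/3)<x_1<v_0(2/3)\}$, the value $u=v_0^{-1}(x_1)$ is not random, and

$$1/f(x)=v_0'(u)-\epsilon\,\omega\sin(\theta+\omega u).$$

Put $m_i=\mathbb E(\phi(f)\mid\omega=i)$. By the strict form of Jensen's inequality, $m_1>m_0$ on this set of positive measure. Finally,

$$0<\|m_1-m_0\|_2\le\sum_{i=0}^1\big\|\mathbb E(\phi(f)-G\mid\omega=i)\big\|_2\le2\,\mathbb E\|\phi(f)-G\|_2,$$

and $\|m_1-m_0\|_2$ does not depend on $G$. ∎
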